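\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\ii}{\mathrm i}
\newcommand{\Cst}{C_{\mathrm{st}}}

\begin{document}

\title[Stationary pairwise independent Rademacher sequences]{On long runs and Khintchine type inequalities for stationary pairwise independent Rademacher sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $p>2$ and even $N$, Pass and Spektor found that the best upper Khintchine constant for $N$ pairwise independent signs is $N^{1/2-1/p}$. In their extremal vector, all signs agree with probability $1/N$. We ask what happens when the signs are consecutive terms of a \emph{stationary} pairwise independent sequence. We prove that every such sequence satisfies
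\[
\liminf_{N\to\infty}N\,\PP(\eps_1=\dots=\eps_N)\le\frac{\pi^2}{14\zeta(3)}=0.5864\ldots,
\]
and that the constant is best possible, even for ergodic, $3$-wise independent sequences. The analogous constant for the $p$-th moments of the partial sums is less than $1$ for all $p>2$, and tends to $\pi^2/(14\zeta(3))$ at the rate $1/p$. With arbitrary coefficients, stationary sequences attain $N^{1/2-1/p}$ asymptotically if there are Littlewood polynomials with $N$ terms and maximum modulus $(1+o(1))\sqrt N$, which is the result of a recent preprint, and only if there are $L_1$-flat Littlewood polynomials.

\medskip
\noindent 2020 Classification: 60E15, 60G10, 42A05

\noindent Keywords: Khintchine inequality, pairwise independence, stationary sequences, runs, Littlewood polynomials.
\end{abstract}

\maketitle

\section{Introduction}

A Rademacher random variable takes each of the values $\pm1$ with probability $\frac12$. For independent Rademacher variables $\eps_1,\dots,\eps_N$, Khintchine's inequality bounds the $L_p$ norm of $\sum a_i\eps_i$ by $C(p)\|a\|_2$, whatever the value of $N$; the optimal $C(p)$ was found by Haagerup \cite{H}. If the variables are only pairwise independent and $p>2$, one still has
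\begin{equation}\label{PS}
\EE\Big|\sum_{i=1}^Na_i\eps_i\Big|^p\le\|a\|_1^{p-2}\|a\|_2^2\le N^{p/2-1}\|a\|_2^p .
\end{equation}
Pass and Spektor \cite{PS} showed that \eqref{PS} is sharp for even $N$ and described the cases of equality. Their example has $a=(1,\dots,1)$. With probability $1/N$ all its signs agree, and otherwise they are uniformly distributed among the vectors with sum zero.

That example is exchangeable, but it is designed for a single value of $N$. In limit theorems, pairwise independence is usually a property of an infinite sequence, often a stationary one. In this note we study how much of the extremal behaviour survives in that setting.

\begin{definition}
We write $\cS$ for the class of strictly stationary sequences $\eps=(\eps_i)_{i\in\mathbb Z}$ of pairwise independent Rademacher variables, and $S_N=\eps_1+\dots+\eps_N$. For $p>2$, set
\[
\kappa_p=\sup_{\eps\in\cS}\ \liminf_{N\to\infty}\frac{\EE|S_N|^p}{N^{p-1}},\qquad
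\Cst(N,p)=\sup_{\eps\in\cS,\ \|a\|_2=1}\Big(\EE\Big|\sum_{i=1}^Na_i\eps_i\Big|^p\Big)^{1/p}.
\]
\end{definition}

By \eqref{PS}, we have $N\,\PP(\eps_1=\dots=\eps_N)\le1$, $\kappa_p\le1$ and $\Cst(N,p)\le N^{1/2-1/p}$.

Stationary pairwise independent sequences have been studied mainly as a source of counterexamples, notably to the central limit theorem; see \cite{B,J,RW}. A standard example, of the kind considered by Janson \cite{J}, is $\eps_n=\sgn\cos(\theta+n\xi)$, with $\theta,\xi$ independent and uniform on the circle. For it, $\PP(\eps_1=\dots=\eps_N)=1/(2(N-1))$ when $N\ge2$. The largest probability that $k$-wise independent bits all equal $1$ is investigated in \cite{BGP,PYY}, without stationarity. We know of no earlier improvement of the three bounds above for stationary sequences. Our questions are the following.
\begin{enumerate}
\item[1.] For which $c$ is there an $\eps\in\cS$ with $\PP(\eps_1=\dots=\eps_N)\ge c/N$ for all large $N$? Is $\kappa_p=1$?
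\item[2.] Is $\Cst(N,p)$ asymptotic to $N^{1/2-1/p}$, and if so, which coefficients are nearly extremal?
\end{enumerate}

We show that the supremum of the constants $c$ in the first question is
\[
\kappa:=\frac{\pi^2}{14\zeta(3)}=0.5864\ldots .
\]
Thus neither the general bound $1$ nor the classical value $\frac12$ is optimal. We also show that $\kappa<\kappa_p<1$ for every $p>2$, and that $\kappa_p-\kappa$ is of order $1/p$ as $p\to\infty$. We do not determine $\kappa_p$ exactly.

The second question leads to flat Littlewood polynomials, that is, polynomials with coefficients $\pm1$ whose modulus is nearly constant on the unit circle. We prove that polynomials with $N$ terms and maximum modulus $(1+o(1))\sqrt N$ give $\Cst(N,p)\sim N^{1/2-1/p}$. Their existence is the main theorem of the recent preprint \cite{O}, which we use only in Corollary \ref{cor}. Conversely, we prove that asymptotically extremal coefficients always produce polynomials that are flat in $L_1$. In \cite{PS} the signs of the coefficients can be absorbed into the $\eps_i$; under stationarity they matter, and equal signs are never asymptotically extremal. For other links between flat polynomials and stationary sequences, see \cite{DL,G}.

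\section{A general construction of sequences in $\cS$}

A \emph{word} is a vector $w\in\{-1,1\}^n$, $n\ge1$, extended by zero to all integer indices. We write $|w|=n$,
\[
\hat w(\xi)=\sum_lw_le^{\ii l\xi},\qquad c_j(w)=\sum_lw_lw_{l+j},
\]
so that $|\hat w(\xi)|^2=\sum_jc_j(w)e^{\ii j\xi}$. Norms on the circle refer to normalized Lebesgue measure. A \emph{weight} is a function $\Lambda\ge0$ on words with $\sum_w\Lambda(w)|w|=1$.

A weight defines a sequence $\eps^\Lambda$, made of independent words with independent random signs. Precisely, consider the Markov chain on triples $(w,\sigma,l)$ with $\Lambda(w)>0$, $\sigma=\pm1$ and $1\le l\le|w|$. It increases $l$ by one while $l<|w|$, and then jumps to $(w',\sigma',1)$ with probability proportional to $\Lambda(w')$. The chain is irreducible, and $\Lambda(w)/2$ is its stationary distribution. Run it in equilibrium and let $\eps^\Lambda_i$ be the value of $\sigma w_l$ at time $i$. This sequence is stationary and ergodic, has the same law as $-\eps^\Lambda$, and satisfies
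\[
\EE\,\eps^\Lambda_0\eps^\Lambda_j=r_j(\Lambda):=\sum_w\Lambda(w)c_j(w).
\]
If $r_j(\Lambda)=0$ for all $j\ne0$, then products of one, two or three distinct terms have mean zero, so $\eps^\Lambda$ lies in $\cS$ and is $3$-wise independent.

The next proposition removes all correlations at a small cost, given only an upper bound on the spectral density. It inverts the arcsine law for Gaussian signs, as in Krivine's rounding method \cite{K}.

\begin{proposition}\label{complete}
Let $0<\eta\le1$, and let $\Lambda$ be a weight with $\sum_j|r_j(\Lambda)|<\infty$ and $\sum_w\Lambda(w)|\hat w|^2\le1+\eta$ almost everywhere. Then there is a weight $\Lambda'\ge\Lambda/(1+2\sqrt\eta)$ with $r_j(\Lambda')=0$ for all $j\ne0$.
\end{proposition}

\begin{proof}
Write $r_j=r_j(\Lambda)$. The continuous function $f(\xi)=\sum_jr_je^{\ii j\xi}$ equals $\sum\Lambda(w)|\hat w|^2$ almost everywhere. Hence $0\le f\le1+\eta$. As $f$ has mean $1$, we get $\sum_{j\ne0}r_j^2=\|f\|_2^2-1\le\eta$.

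Given $0<\delta<1$, choose $1\le n_0<n_1<\cdots$ with $\sum_{|j|>n_i}|r_j|\le\delta^24^{-i}$. Let the random integer $\ell$ be chosen as $\lceil n_0/\delta\rceil$ with probability $1-\delta$, and as $2n_i$ with probability $\delta2^{-i}$, $i\ge1$. Put
\[
t_j=\EE(1-|j|/\ell)_+,\qquad q_j=r_j/t_j .
\]
Then $t_j\ge(1-\delta)^2$ for $|j|\le n_0$, and $t_j\ge\delta2^{-i-1}$ for $|j|\le n_i$, $i\ge1$. Therefore
\[
\delta':=\sum_j|q_j-r_j|\le\big((1-\delta)^{-2}-1\big)\sum_j|r_j|+8\delta,
\]
which tends to $0$ with $\delta$.

Let $\lambda=\pi/(4\sqrt\eta)$, $\gamma_0=1$, and $\gamma_j=-\sin(\lambda q_j)$ for $j\ne0$. Since $|\sin x-x|\le|x|^3/6$,
\[
\sum_j\gamma_je^{\ii j\xi}\ge1-\lambda(\eta+\delta')-\tfrac16\lambda^3(\sqrt\eta+\delta')^3 .
\]
Because $\frac\pi4+\frac16(\frac\pi4)^3<1$, we can fix $\delta$ so that the right side is positive and $|\lambda q_j|<\pi/2$ for all $j\ne0$. There is then a centered stationary Gaussian sequence $(g_i)$ with covariance $\gamma$, which we take independent of $\ell$. For $j\ne0$,
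\[
\EE\,\sgn g_0\,\sgn g_j=\frac2\pi\arcsin\gamma_j=-\frac{q_j}{2\sqrt\eta}.
\]
The weight $\Gamma(w)=|w|^{-1}\PP\big((\sgn g_1,\dots,\sgn g_\ell)=w\big)$ thus has $r_j(\Gamma)=-t_jq_j/(2\sqrt\eta)=-r_j/(2\sqrt\eta)$ for $j\ne0$. Take $\Lambda'=(\Lambda+2\sqrt\eta\,\Gamma)/(1+2\sqrt\eta)$.
\end{proof}

\section{Equal coefficients: the precise constant for runs}

We start with an estimate that holds at every scale. Let
\[
\phi(t)=t-2\tanh(t/2),\qquad t\ge0.
\]
Then $\phi'(t)=\tanh^2(t/2)$, so $\phi(0)=\phi'(0)=0$ and $\phi''\ge0$. Since $\phi'(t)/t^2$ decreases, $t\phi'(t)\le3\phi(t)$. Two integrations by parts and the expansion $\tanh x=\sum_{j=1,3,5,\dots}2x/(x^2+(j\pi/2)^2)$ give
\begin{equation}\label{zeta}
\int_0^\infty\frac{\phi''(t)}t\,dt=\int_0^\infty\frac{x-\tanh x}{x^3}\,dx=\sum_{j=1,3,5,\dots}\frac{\pi}{(j\pi/2)^3}=\frac{7\zeta(3)}{\pi^2}=\frac1{2\kappa}.
\end{equation}
For $\eps\in\cS$, put $\psi(y)=\eps_{\lceil y\rceil}$ and
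\[
A(x)=\frac1x\int_V^{V+x}\psi(y)\,dy,\qquad x>0,
\]
where $V$ is uniform on $[0,1]$ and independent of $\eps$.

\begin{proposition}\label{scale}
For all $\eps\in\cS$, $\tau>0$ and $0\le u<1/32$,
\[
\int_0^\infty\PP\big(|A(x)|\ge1-u\big)\,\phi''(\tau x)\,dx\le\frac1{2(1-32u)} .
\]
\end{proposition}

When $u=0$, the deterministic inequality \eqref{det} below is a form of the chessboard estimate used to prove that periodic stripes minimize certain nonlocal energies; see Giuliani, Lebowitz and Lieb \cite{GLL} and, for the energy that produces $\zeta(3)$, Giuliani and M\"uller \cite{GM}. We use a test function in place of their reflections, which allows a run to contain some signs of the wrong kind.

\begin{proof}
Fix an integer $T\ge1$ and a realization of $\eps$. For $\sigma=\pm1$, call an open interval $I\subset(0,T)$ \emph{$\sigma$-good} if the average of $\sigma\psi$ on $I$ is at least $1-u$. Equivalently, $|I\cap\{\psi\ne\sigma\}|\le u|I|/2$. A \emph{component of sign $\sigma$} is a connected component $U$ of the union of the $\sigma$-good intervals; we write $\sigma_U=\sigma$. Any compact subset of $U$ is covered by finitely many $\sigma$-good subintervals of $U$, and a minimal such cover contains no point more than twice. Hence
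\begin{equation}\label{defect}
|U\cap\{\psi\ne\sigma_U\}|\le u|U| .
\end{equation}

On $H^1(\R)$ consider the inner product $B(g,h)=\int(g'h'+\tau^2gh)$. If $U$ has midpoint $m$, define
\[
h_U(y)=\frac1{\tau^2}\Big(1-\frac{\cosh\tau(y-m)}{\cosh(\tau|U|/2)}\Big)\quad(y\in U),\qquad h_U=0\ \text{ elsewhere}.
\]
On $U$ this function is positive and concave, and $-h_U''+\tau^2h_U=1$. Thus
\begin{equation}\label{energy}
e_U:=B(h_U,h_U)=\int h_U=\frac{\phi(\tau|U|)}{\tau^3}=\frac1\tau\int_0^{|U|}(|U|-x)\,\phi''(\tau x)\,dx .
\end{equation}
The quantity $\|h_U'\|_\infty=\tau^{-1}\tanh(\tau|U|/2)$ increases with $|U|$. By concavity and by $t\phi'\le3\phi$, respectively,
\begin{equation}\label{sup}
|U|\,\|h_U\|_\infty\le2e_U,\qquad|U|\,\|h_U'\|_\infty^2\le3e_U .
\end{equation}

Let $h=\sum\sigma_Uh_U$, the sum being over any finite family of components. By \eqref{defect} and \eqref{sup},
\[
\int\psi h\ge(1-4u)\sum e_U .
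\]
Components of the same sign are disjoint. If $U$ and $D$ have opposite signs and $|D|\le|U|$, then $-B(h_U,h_D)\le|U\cap D|\,\|h_U'\|_\infty^2$. For fixed $U$, those $D$ of this kind that meet $U$ are disjoint and lie in an interval of length $3|U|$. At each point of $U\cap D$, the function $\psi$ differs from $\sigma_U$ or from $\sigma_D$. So \eqref{defect} gives $\sum_D|U\cap D|\le4u|U|$, and by \eqref{sup},
\[
B(h,h)\le(1+24u)\sum e_U .
\]

The function $g(y)=\frac1{2\tau}\int_0^Te^{-\tau|y-z|}\psi(z)\,dz$ solves $-g''+\tau^2g=\psi1_{(0,T)}$. Therefore $B(g-h,g-h)\ge0$ reads
\[
\int_0^T\psi g\ge2\int\psi h-B(h,h)\ge(1-32u)\sum e_U .
\]
This remains true for the sum over all components. Every good interval lies in a component, so \eqref{energy} yields
\begin{equation}\label{det}
(1-32u)\int_0^T\big|\{y:(y,y+x)\text{ is good}\}\big|\,\phi''(\tau x)\,dx\le\frac12\int_0^T\!\!\int_0^Te^{-\tau|y-z|}\psi(y)\psi(z)\,dy\,dz .
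\end{equation}
Now take expectations. By pairwise independence, $\EE\psi(y)\psi(z)=0$ unless $\lceil y\rceil=\lceil z\rceil$, so the right side has mean at most $T/2$. By stationarity, the measure on the left has mean at least $\lfloor T-x\rfloor\,\PP(|A(x)|\ge1-u)$. Divide by $T$, let $T\to\infty$ and apply Fatou's lemma.
\end{proof}

We can now answer the first question. For the lower bound we keep the balanced vectors of \cite{PS}, and replace its constant vectors by square waves of all large periods.

\begin{theorem}\label{main}
Let $\kappa=\pi^2/(14\zeta(3))$.
\begin{enumerate}
\item[(a)] Every $\eps\in\cS$ satisfies $\liminf_{N\to\infty}N\,\PP(\eps_1=\dots=\eps_N)\le\kappa$.
\item[(b)] For every $c<\kappa$ there is an ergodic, $3$-wise independent $\eps\in\cS$ with $\PP(\eps_1=\dots=\eps_N)\ge c/N$ for all large $N$.
\item[(c)] For every $p>2$ we have $\kappa_p<1$ and
\[
\frac{p+2}{p+1}\,\kappa\le\kappa_p\le\frac{p(p+63)}{(p-1)(p-2)}\,\kappa .
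\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} For $F\ge0$ set
\[
\langle F\rangle_\tau=2\kappa\int_0^\infty F(x)\,\phi''(\tau x)\,\frac{dx}x .
\]
By \eqref{zeta} this is an average with respect to a probability measure, which escapes to infinity as $\tau\to0$. Hence $\liminf_{x\to\infty}F(x)\le\sup_\tau\langle F\rangle_\tau$. Proposition \ref{scale} says that
\begin{equation}\label{avg}
\big\langle x\,\PP(|A(x)|\ge1-u)\big\rangle_\tau\le\frac\kappa{1-32u}.
\end{equation}
Since $|A(x)|=1$ whenever $\eps_1=\dots=\eps_{\lceil x\rceil+1}$, the case $u=0$ proves (a).

Next we claim that for $0<s\le1$,
\[
\big\langle x\,\PP(|A(x)|\ge s)\big\rangle_\tau\le\kappa s^{-2}\big(1+64(1-s)\big).
\]
If $1-s\le1/64$, this follows from \eqref{avg}. Otherwise it follows from Chebyshev's inequality, because $\EE A(x)^2\le1/x$ and $2\kappa>1$. Multiplying by $ps^{p-1}$ and integrating in $s$, we get
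\[
\big\langle x\,\EE|A(x)|^p\big\rangle_\tau\le\frac{p(p+63)}{(p-1)(p-2)}\,\kappa .
\]
As $|xA(x)-S_{\lfloor x\rfloor}|\le3$, the lower limits of $x\,\EE|A(x)|^p$ and $N^{1-p}\EE|S_N|^p$ coincide. This gives the displayed upper bound in (c). In particular $\kappa_p\le\kappa_{100}<0.99$ for $p\ge100$. For $2<p<100$, H\"older's inequality for the probability measure $N^{-1}S_N^2\,d\PP$ gives $\kappa_p\le\kappa_{100}^{(p-2)/98}<1$.

\emph{Lower bounds.} Fix an integer $K\ge1$. Let $\chi(y)=(-1)^{\lfloor y\rfloor}$ on $[0,2K)$ and $\chi=0$ elsewhere, and let $\hat\chi(t)=\int\chi(y)e^{\ii ty}dy$. For $t>0$ define
\[
H(t)=\frac{|\hat\chi(t)|^2}{2Kt}=\frac{4\sin^2(t/2)}{t^3}\cdot\frac{\sin^2Kt}{2K\cos^2(t/2)},\qquad\mu=\Big(\int_0^\infty H(t)\,dt\Big)^{-1}.
\]
The last factor of $H$ is a Fej\'er kernel centered at the odd multiples of $\pi$, and $\int_0^1H=O(K^{-1}\log K)$ as $K\to\infty$. Consequently
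\begin{equation}\label{mu}
\frac1\mu\longrightarrow2\pi\sum_{j=1,3,5,\dots}\frac4{(j\pi)^3}=\frac1{2\kappa}\qquad(K\to\infty).
\end{equation}
For fixed $K$, the function $H$ is smooth up to $0$, and $H,H'=O(t^{-3})$ at infinity. In particular it has finite total variation.

Let $w^L$ be the word made of $2K$ alternating runs of length $L$, starting with $+1$. Give it mass $\mu/(2KL^3)$ for each $L\ge L_0$, where $L_0$ is so large that $\beta=\mu\sum_{L\ge L_0}L^{-2}<1$. In addition, for an even integer $M$, spread mass $(1-\beta)/M$ uniformly over the words of length $M$ with sum zero. This defines a weight $\Lambda$. We check the hypotheses of Proposition \ref{complete}, for a given $\eta\in(0,1]$ and suitable $M$ and $L_0$.

For $0<\xi\le\pi$ we have $|\hat w^L(\xi)|=L|\hat\chi(L\xi)|\,\frac{\xi/2}{\sin(\xi/2)}$. Distinct coordinates of a uniform word of length $M$ and sum zero have correlation $-1/(M-1)$. Hence $\sum\Lambda(w)|\hat w|^2=f_1+(1-\beta)f_2$, where
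\[
f_1(\xi)=\mu\Big(\frac{\xi/2}{\sin(\xi/2)}\Big)^2\sum_{L\ge L_0}\xi H(L\xi),\qquad
f_2(\xi)=\frac M{M-1}\Big(1-\frac{\sin^2(M\xi/2)}{M^2\sin^2(\xi/2)}\Big).
\]
Choose $M$ so that $f_2\le1+\eta/2$ everywhere. For any $L_0$, the Riemann sum in $f_1$ is at most $\mu^{-1}+\xi\operatorname{Var}(H)$, where $\operatorname{Var}$ denotes total variation. So there is an $\omega>0$, independent of $L_0$, with $f_1\le1+\eta/2$ and $f_2\le\eta/2$ on $(0,\omega]$. Since $H=O(t^{-3})$, we can then choose $L_0$ so that $f_1\le\eta/2$ on $[\omega,\pi]$. The even function $\sum\Lambda(w)|\hat w|^2$ is now at most $1+\eta$.

To check summability, put $R(x)=\int\chi(y)\chi(y+x)\,dy$. This function is even and Lipschitz, vanishes for $|x|\ge2K$, and has $\int_0^\infty R=\frac12(\int\chi)^2=0$. Also $c_j(w^L)=L\,R(j/L)$. For $j\ge\max(M,2KL_0)$, therefore,
\[
r_j(\Lambda)=\frac\mu{2K}\sum_{L\ge1}L^{-2}R(j/L).
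\]
On $(0,\infty)$, the function $x\mapsto x^{-2}R(j/x)$ has integral $j^{-1}\int_0^\infty R=0$ and total variation $j^{-2}\operatorname{Var}(y^2R(y))$. Comparing the sum with the integral gives $r_j(\Lambda)=O(j^{-2})$.

Proposition \ref{complete} now provides a weight $\Lambda'\ge\theta\Lambda$, with $\theta=(1+2\sqrt\eta)^{-1}$, such that $\eps=\eps^{\Lambda'}$ is in $\cS$, ergodic and $3$-wise independent. The probability that $(\eps_1,\dots,\eps_N)$ is read, with either sign, from a specified window of length $N$ in $w^L$ equals $\Lambda'(w^L)$, and these events are disjoint. If $L\ge N$, then $w^L$ has $2K(L-N+1)$ constant windows. For $N\ge L_0$ we obtain
\[
\PP(\eps_1=\dots=\eps_N)\ge\theta\mu\sum_{L\ge N}\frac{L-N+1}{L^3}=(1+o(1))\frac{\theta\mu}{2N}.
\]
Each of the $2K-1$ sign changes of $w^L$ lies in $N-1$ further windows, whose sums have moduli $|N-2i|$, $1\le i<N$. Since $\sum_i|N-2i|^p\sim N^{p+1}/(p+1)$ and $\sum_{L\ge N}L^{-3}\sim1/(2N^2)$,
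\[
\liminf_{N\to\infty}\frac{\EE|S_N|^p}{N^{p-1}}\ge\frac{\theta\mu}2\Big(1+\frac{1-1/(2K)}{p+1}\Big).
\]
Taking $K$ large and $\eta$ small, and using \eqref{mu}, we get (b) and the lower bound in (c).
\end{proof}

\section{Arbitrary coefficients: the asymptotic value of $\Cst(N,p)$}

We turn to the second question, in which both the sequence and the coefficients may depend on $N$.

\begin{theorem}\label{flat}
Let $0<\eta\le1$, and let $w$ be a word of length $N$ with $\|\hat w\|_\infty^2\le(1+\eta)N$. There is an ergodic, $3$-wise independent $\eps\in\cS$ such that, for all $p>2$,
\[
\Big(\EE\Big|\sum_{i=1}^Nw_i\eps_i\Big|^p\Big)^{1/p}\ge(1+2\sqrt\eta)^{-1/p}\,N^{1/2-1/p}\,\|w\|_2 .
\]
\end{theorem}

\begin{proof}
Apply Proposition \ref{complete} to the weight that gives mass $1/N$ to $w$. For the resulting sequence, $(\eps_1,\dots,\eps_N)=\pm w$ with probability at least $1/((1+2\sqrt\eta)N)$. On this event the sum has modulus $N$.
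\end{proof}

The theorem of \cite{O} states that $\min_{|w|=N}\|\hat w\|_\infty=(1+o(1))\sqrt N$ as $N\to\infty$ through all integers. Together with \eqref{PS} and Theorem \ref{flat}, it gives the following.

\begin{corollary}[given the theorem of \cite{O}]\label{cor}
For every $p>2$, we have $\Cst(N,p)=(1+o(1))N^{1/2-1/p}$ as $N\to\infty$.
\end{corollary}

The next result shows that flat polynomials cannot be avoided. It is the stationary counterpart of the description of equality cases in \cite{PS}.

\begin{theorem}\label{rigid}
Fix $p>2$. Suppose that, along some sequence $N\to\infty$, there are $\eps\in\cS$ and unit vectors $a\in\R^N$, both depending on $N$, with
\[
\Big(\EE\Big|\sum_{i=1}^Na_i\eps_i\Big|^p\Big)^{1/p}=(1+o(1))N^{1/2-1/p}.
\]
Let $w$ be a word with $w_ia_i=|a_i|$ for all $i\le N=|w|$. Then $\|a-w/\sqrt N\|_2\to0$. Moreover, there is a $c>0$ such that, along a subsequence, $w$ has an initial segment $v$ with $|v|\ge cN$ and
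\[
\Big\|\frac{|\hat v|^2}{|v|}-1\Big\|_1\longrightarrow0 .
\]
In particular, $\limsup_{N\to\infty}\sup_{\eps\in\cS}N^{1-p}\,\EE|S_N|^p<1$.
\end{theorem}

\begin{proof}
By \eqref{PS}, $\|a\|_1/\sqrt N\to1$, so $\|a-w/\sqrt N\|_2^2=2-2\|a\|_1/\sqrt N\to0$. Applying \eqref{PS} to this difference, we may replace $a$ by $w/\sqrt N$. Put
\[
X_t=\frac1N\sum_{i=1}^Nw_i\eps_{t+i},\qquad r_j=N\,\EE X_0X_j=\frac{c_j(w)}N .
\]
Then $|X_0|\le1$, $N\EE X_0^2=1$ and $N\EE|X_0|^p\to1$. Hence $|X_0|\to1$ in probability under the measure $NX_0^2\,d\PP$. If $\delta=\delta_N\to0$ slowly enough, the variables
\[
Z_t=\sgn(X_t)\,1_{\{|X_t|\ge1-\delta\}}
\]
therefore satisfy
\begin{equation}\label{close}
N\,\EE(X_t-Z_t)^2\to0,\qquad N\,\PP(Z_t\ne0)\to1 .
\end{equation}
Let $\rho_j=N\EE Z_0Z_j$, and let $\PP^*$ and $\EE^*$ refer to conditioning on $Z_0\ne0$. From \eqref{close},
\begin{equation}\label{cond}
\rho_j=r_j+o(1),\qquad\EE^*Z_0Z_j=r_j+o(1),\qquad\EE^*(X_j-Z_j)^2=o(1).
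\end{equation}
Here and below, error terms are uniform in $j$.

If $Z_t\ne0$, then $(\eps_{t+1},\dots,\eps_{t+N})$ differs from $Z_tw$ in at most $\delta N/2$ places. Call an integer $j\in[1,N)$ a \emph{return} if $\PP^*(Z_j\ne0)>0$. For a return $j$, comparing the two overlapping windows gives a sign $s_j$ such that
\begin{equation}\label{period}
w_{i+j}=s_jw_i\quad\text{for all but at most $\delta N$ indices }1\le i\le N-j .
\end{equation}
Thus $r_j=s_j(1-j/N)+o(1)$ if $j$ is a return, whereas $r_j=o(1)$ for every other $j\ge1$. Fix $0<\gamma<1/2$.

\emph{Step 1: for large $N$, there is no return $j\le(\frac12-\gamma)N$.} Otherwise, along a subsequence, let $j$ be the largest one. By \eqref{period},
\[
|X_j-s_jX_0|\le2j/N+2\delta\le1-2\gamma+2\delta
\]
for every outcome. So $s_jZ_0X_j\ge2\gamma-3\delta$ when $Z_0\ne0$. Since $Z_j\in\{0,\pm1\}$, \eqref{cond} implies $\PP^*(s_jZ_0Z_j=1)\to1$, and then $s_jr_j\to1$. It follows that $j=o(N)$. It also follows that
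\[
\sqrt N\,\|X_{2j}-X_0\|_2\le2\sqrt N\,\|X_j-s_jX_0\|_2\to0,
\]
so $r_{2j}\to1$. Then $2j$ is a return below $(\frac12-\gamma)N$, contrary to the choice of $j$.

\emph{Step 2: for large $N$, there is at most one return $j\le(1-\gamma)N$.} Suppose that $j<j'\le(1-\gamma)N$ are returns along a subsequence. Put $d=j'-j$, and assume that $d/N\to\lambda$. Step 1 holds for every $\gamma$, so $j\ge(\frac12-o(1))N$ and $0\le\lambda<\frac12$.

If $\lambda=0$, let $s=s_js_{j'}$. By \eqref{period}, $w_{i+d}=sw_i$ for all but $o(N)$ indices $1\le i\le\gamma N$. Fix an integer $m>1/\gamma$ and set $b_i=\sum_{l=0}^{m-1}s^lw_{i+ld}$. Then $|b_i|=m$ for at least $(\gamma-o(1))N$ indices $i$. On the other hand, Step 1 gives
\[
\sum_{i\in\mathbb Z}b_i^2=N\sum_{l,l'=0}^{m-1}s^{l-l'}r_{(l-l')d}=(m+o(1))N .
\]
This contradicts $m^2\gamma>m$.

If $\lambda>0$, note that $r_d=o(1)$ by Step 1, and that $\PP^*(Z_{j'}\ne0)\ge|r_{j'}|-o(1)\ge\gamma-o(1)$. When $Z_0Z_{j'}\ne0$, we have
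\[
\eps_n=Z_0w_n1_{\{n\le j'\}}+Z_{j'}w_{n-j'}
\]
for all but $o(N)$ indices $1\le n\le j'+N$. On this event, by \eqref{period},
\[
X_j=\frac{Z_0}N\sum_{j<n\le j'}w_{n-j}w_n+Z_{j'}r_d+o(1)=Z_0s_j\lambda+o(1).
\]
As $0<\lambda<\frac12$ and $Z_j$ is an integer, this contradicts the last relation in \eqref{cond}.

\emph{Step 3: the spectral density.} Let $j$ be the least return, or $j=N$ if there is none. By Step 2, all other returns are at least $(1-o(1))N$. Hence $\rho_t=o(1)$ for $t\notin\{0,\pm j\}$. By Step 1 and stationarity, distinct times with $Z_t\ne0$ are almost surely more than $N/3$ apart, so $\sum_{|t|\le2N}|\rho_t|=O(1)$. Together these facts give
\begin{equation}\label{l2}
\sum_{|t|\le2N,\ t\ne0,\pm j}\rho_t^2\to0 .
\end{equation}
The sequence $(\sqrt NX_t)$ has spectral density $f=|\hat w|^2/N$, and the spectral measure of $(\sqrt NZ_t)$ has Fourier coefficients $\rho_t$. The two sequences are jointly stationary, so the difference of their spectral measures has total variation at most
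\[
N\,\|X_0-Z_0\|_2\big(\|X_0\|_2+\|Z_0\|_2\big)=o(1).
\]
Convolve this difference with the de la Vall\'ee Poussin kernel whose coefficients lie in $[0,1]$, equal $1$ on $[-N,N]$ and vanish outside $[-2N,2N]$. The kernel has $L_1$ norm at most $3$ and leaves $f$ unchanged. Using \eqref{l2} and $\rho_0\to1$, we obtain
\begin{equation}\label{shape}
\|f-1-2\rho_j\cos j\xi\|_1\to0 .
\end{equation}

\emph{Step 4: the flat segment.} Pass to a subsequence along which $1-j/N\to\alpha$. If $\alpha=0$, then $\rho_j\to0$, and we take $v=w$. If $\alpha>0$, take $v=(w_1,\dots,w_{N-j})$, and put $v'=s_j(w_{j+1},\dots,w_N)$. Let $\Pi$ be the projection onto strictly positive frequencies. By Kolmogorov's weak type inequality \cite{Z}, if $\|F_N\|_1\to0$ then $\Pi F_N\to0$ in measure. Apply this to the function in \eqref{shape} multiplied by $e^{-\ii j\xi}$. We find that
\[
\sum_{l\ge1}r_{j+l}e^{\ii l\xi}=\frac{s_j}N\,\Pi\big(\widehat{v'}\,\overline{\hat v}\big)\to0\quad\text{in measure}.
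\]
By \eqref{period} and the Cauchy--Schwarz inequality, $\|(\widehat{v'}-\hat v)\overline{\hat v}\|_1=o(N)$. A second use of Kolmogorov's inequality shows that $\Pi(|\hat v|^2)/N\to0$ in measure. Since $|\hat v|^2=|v|+2\operatorname{Re}\Pi(|\hat v|^2)$ and $|v|\sim\alpha N$, the functions $|\hat v|^2/|v|$ tend to $1$ in measure. They are nonnegative with mean $1$, so they converge in $L_1$ by Scheff\'e's lemma.

Finally, if $w$ is constant, then $|\hat v|^2/|v|$ is a Fej\'er kernel and tends to $0$ in measure. Equal coefficients therefore cannot satisfy the hypothesis along any sequence, which proves the last assertion.
\end{proof}

\begin{remark}
For $N\ge3$ and $p>2$, no $\eps\in\cS$ gives exact equality throughout \eqref{PS} with $a\ne0$. Indeed, $a$ would be a multiple of a word $w$, and $\sum_iw_i\eps_{t+i}\in\{0,\pm N\}$ almost surely for every $t$. These values differ by more than $2$, so each sign would be a fixed function of the preceding $N-1$ signs. Then $\eps_{t+d}=\eps_t$ almost surely for large $t$ and $d=(2^{N-1})!$, contradicting pairwise independence.
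\end{remark}

\begin{remark}
The lower bound in Theorem \ref{main}(c) counts only some of the windows of the square waves $w^L$. We do not know whether counting all of them gives the exact value of $\kappa_p$. We also do not know whether some sequence attains the constant $\kappa$ in Theorem \ref{main}(a), or what the corresponding constants are for stationary $k$-wise independent sequences with $k\ge4$.
\end{remark}

\end{document}
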